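# The Minimax Regret of Biased Neighbor Sampling with an Unobserved Centroid

Claude

*Autonomous unpublished manuscript*

## Abstract

A biased graph neural network (GNN) sampler tries to pick $k$ of a node's $D$ neighbors that represent the whole neighborhood. Zhang, Wipf, Gan and Song treat this as a bandit problem that rewards closeness to the neighborhood centroid, and prove regret $\widetilde O(T^{2/3})$. However, the centroid depends on the unsampled neighbors, so no sampler observes this reward. We determine the minimax regret when only the sampled embeddings are seen. With observation noise $\sigma$, and for $T$ above a fixed polynomial in $D$, it equals
$$D^{1/3}(kT)^{1/2}+\sigma^{1/2}(kT)^{3/4}$$
up to universal constants. The exponent $1/3$ drops to $1/4$ if the embeddings do not react to past samples. We also solve the problem for the actual error of the sampled aggregate, measured against the best $k$-subset at every step. The same formulas hold with $k^{3/2}$ in place of $k$.

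## 1 Introduction

A GNN layer sums the embeddings of a node's neighbors. On large graphs this sum is estimated from a few sampled neighbors [10, 5]. Because embeddings change during training, Liu et al. [12] learn the sampling policy with a bandit algorithm. Zhang et al. [21] give up unbiasedness and reward each neighbor for being close to the neighborhood centroid. They show that embeddings move by $O(1/t)$ at step $t$. From this they derive regret $\widetilde O(D^{1/3}T^{2/3})$ for their sampler, Thanos, and compare it with the lower bound of [3].

That analysis treats the reward as observed. Computing it, however, requires the very sum that sampling is meant to avoid, and the implementation substitutes the mean of the current sample. We therefore ask: *how well can a sampler follow the best neighbors when it must learn the centroid from its own samples?*

This question has a feature that ordinary bandits lack. A neighbor far from the centroid may be known to be a bad choice forever. It still has to be sampled, because its motion decides which of the good neighbors is best.

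In Section 2.3 we show that the plug-in reward can cause linear regret, and that the reward measures approximation error only when $k=1$. Section 3 develops a cheap way to explore, two centroid trackers and an optimistic selection rule. Section 4 combines them and states matching upper and lower bounds in $D$, $k$, $T$ and $\sigma$. The optimal exponent of $T$ is $1/2$ with exact observations and $3/4$ with any fixed amount of noise. The paper is theoretical, and all proofs are in the appendix.

## 2 Background

### 2.1 Embeddings and Feedback

Fix a node with neighbors $[D]$ and a sample size $k$ with $D\ge4k$. Let $z_{i,t}\in\mathbb R^d$ be the weighted embedding of neighbor $i$ at step $t$, and let $\bar z_t=\frac1D\sum_i z_{i,t}$. For a graph convolutional network (GCN) trained with step size $1/t$, Lemma 1 of [21] bounds both the embeddings and their motion. Setting its two constants to one gives our standing assumption:
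$$\|z_{i,t}\|\le1,\qquad \|z_{i,t+1}-z_{i,t}\|\le 1/t. \tag{1}$$

In round $t$ the environment first fixes the embeddings. The sampler then chooses a $k$-set $S_t$ and observes only
$$y_{i,t}=z_{i,t}+\xi_{i,t},\qquad i\in S_t .$$
Given everything before them, the noise vectors $\xi_{i,t}$ are independent, centered and of norm at most a known $\sigma\in[0,1]$. The analysis of [21] has $\sigma=0$. Positive $\sigma$ models dropout or sampling in lower layers.

An *oblivious* environment fixes the embeddings and noise laws in advance. A *non-oblivious* one may choose them from the past sets and observations. The latter case is stressed in [21], since past samples affect the weights.

We write $\lesssim$ and $\asymp$ for comparisons up to universal constants, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### 2.2 Two Notions of Regret

The reward of [21] is
$$r_{i,t}=2\langle z_{i,t},\bar z_t\rangle-\|z_{i,t}\|^2=\|\bar z_t\|^2-\|z_{i,t}-\bar z_t\|^2 .$$
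Their estimator of $\mu_t=D\bar z_t$ is $\hat\mu_t=\frac Dk\sum_{i\in S_t}z_{i,t}$. These give a *separable* and an *aggregate* loss:
$$\ell^{\rm sep}_t(S)=\sum_{i\in S}\|z_{i,t}-\bar z_t\|^2,\qquad \ell^{\rm agg}_t(S)=\Big\|\sum_{i\in S}(z_{i,t}-\bar z_t)\Big\|^2 .$$
Regret in $\ell^{\rm sep}$ is regret in the reward $r$. The loss $\ell_t^{\rm agg}(S_t)$ is the approximation error $\|\hat\mu_t-\mu_t\|^2$ multiplied by $(k/D)^2$. For either loss, put
$$\operatorname{gap}_t(S)=\ell_t(S)-\min_{|S'|=k}\ell_t(S'),\qquad \mathcal R(T)=\mathbb E\sum_{t\le T}\operatorname{gap}_t(S_t).$$
In [21] the minimum is taken outside the expectation, which can only reduce the regret. All our bounds hold under both conventions.

### 2.3 Limitations of Thanos

**The reward is not observed.** Thanos runs Exp3.M [19], with restarts, on the plug-in reward
$$\tilde r_{i,t}=\operatorname{ReLU}\Big(\tfrac2k\sum_{j\in S_t}\langle z_{i,t},z_{j,t}\rangle-\|z_{i,t}\|^2\Big).$$
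Theorem 3 of [21] measures regret in whichever reward the algorithm receives. The guarantee for $\tilde r$ does not transfer to $r$.

**Proposition 1 (Plug-in Reward).** *There are static, noiseless embeddings on which Thanos with reward $\tilde r$ has $\mathcal R(T)\ge kT/2$ for both losses, whatever its hyperparameters.*

**The two losses differ.** They agree when $k=1$. Now let $3$ divide $k$ and $D$, and place two thirds of the neighbors at $-1/2$ and the rest at $1$. The set with the highest reward has aggregate loss $k^2/4$, while a proportional sample has aggregate loss $0$. We therefore treat both losses.

## 3 Towards a Sampler That Learns the Centroid

Two parameters cover all four cases:
$$\lambda=\begin{cases}k&\text{separable loss}\\ k^{3/2}&\text{aggregate loss}\end{cases}\qquad\quad \kappa=\begin{cases}1/4&\text{oblivious}\\ 1/3&\text{non-oblivious.}\end{cases}$$
The target rate is
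$$\Psi(T)=D^{\kappa}(\lambda T)^{1/2}+\sigma^{1/2}(\lambda T)^{3/4}.$$
Our sampler restarts on each window $[n,2n)$, for $n=1,2,4,\dots$. Within a window we use
$$\delta=\frac1n,\quad h=\Big\lceil\frac n{\Psi(n)}\Big\rceil,\quad \Delta=h\delta,\quad b=\max\{1,\lceil(\sigma n)^{2/3}\rceil\},\quad \Lambda=Db\sqrt{\ln(2Dn)}.$$
Here $h$ is the spacing of exploration, $b$ is a batch size, and $\Lambda$ collects lower-order terms.

### 3.1 Exploring by a Single Swap

For a $k$-set $S$ and a neighbor $I$, let $S^I=S$ if $I\in S$. Otherwise, obtain $S^I$ by replacing a uniformly random member of $S$ with $I$.

**Lemma 2 (Cost of Exploration).** *For either loss and fixed embeddings:*

1. *A uniformly random $k$-set has expected loss at most $k$.*
2. *If $I$ is uniform on $[D]$, then $\mathbb E\,\ell_t(S^I)\le\ell_t(S)+4$.*
3. *$\ell_t(S)\le4k^2$ and $|\operatorname{gap}_{t+1}(S)-\operatorname{gap}_t(S)|\le16k^2/t$.*

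The sampler has three kinds of moves.

- An *ordinary round* plays the set chosen by the selector of Section 3.3.
- A *probe* of $I$ takes two rounds. The first is an ordinary round with some set $S$. The second plays $S^I$ and keeps only the observation of $I$.
- A *sweep* puts the neighbors in a uniformly random order and samples them $k$ at a time, wrapping around, for $\lceil D/k\rceil$ rounds. It keeps one observation per neighbor.

Every window opens with $b$ sweeps, which give an *opening average* for each neighbor.

### 3.2 Tracking the Centroid

A tracker schedules the moves and maintains an estimate $c_t$ of $\bar z_t$. Refreshing a table cyclically, one entry every $h$ rounds, guarantees only an error of order $D\Delta$. Random probes do better.

**Lemma 3 (Tracking Error).** *For each type of environment there is a tracker with a deterministic schedule that has the following properties when run with the selector below.*

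1. *In every ordinary round, $\|c_t-\bar z_t\|_{L^2}\lesssim D^{2\kappa}\Delta+(\sigma^2\Delta)^{1/3}+\Lambda\delta$.*
2. *A window has $O(n/h+D)$ probes. In each, $I$ is uniform conditionally on $S$ and the current embeddings.*
3. *The sweeps after the opening have total expected loss $O(n/h+D)$. Consecutive ordinary rounds are at most $2D$ apart.*

### 3.3 Selecting with Stale Embeddings

The selector keeps a vector $\hat z_i$ and a time stamp $\tau_i$ for each neighbor. Initially these are the opening average and $n$. It groups the ordinary rounds, including those inside probes, into consecutive batches of $b$.

At the first round $t$ of a batch, it projects $c_t$ and each $\hat z_i$ onto the unit ball. It sets $w_i=(t-\tau_i)\delta$ and $w(S)=\sum_{i\in S}w_i$. For the whole batch it plays a $k$-set minimizing
$$\sum_{i\in S}\|\hat z_i-c_t\|^2-4w(S)\quad\text{(separable)},\qquad \Big\|\sum_{i\in S}(\hat z_i-c_t)\Big\|-w(S)\quad\text{(aggregate)}. \tag{2}$$
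Afterwards, for each $i\in S$, it sets $\hat z_i$ to the batch average and $\tau_i$ to $t$.

**Lemma 4 (Selection).** *Suppose that $\|c_t-\bar z_t\|_{L^2}\le\bar\epsilon$ in every ordinary round, and that consecutive ordinary rounds are at most $2D$ apart. Then the ordinary rounds of a window have total expected gap*
$$\lesssim n\lambda\bar\epsilon+nk^2\min\{\bar\epsilon,2\}^2+k^2\Lambda .$$

Thus stale individual embeddings cost only a lower-order term. The leading term comes from the centroid.

## 4 Main Result: SwapSampler and the Minimax Regret

> **Algorithm 1: SwapSampler.** For each window $[n,2n)$:
>
> 1. Perform $b$ sweeps and initialize the selector and the tracker.
> 2. Follow the tracker's schedule (Appendix A) until the window ends.
> 3. In ordinary rounds, play the set given by (2).

**Theorem 5 (Minimax Regret).** *There are universal constants $c,C>0$ such that the following holds for $D\ge4k$, $\sigma\in[0,1]$, either loss and either type of environment.*

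*(a) In every dimension and for every $T\ge2$, Algorithm 1 satisfies*
$$\mathcal R(T)\le C\,\Psi(T)+Ck^2D\big(\ln T+(\sigma T)^{2/3}\big)\sqrt{\ln(DT)} .$$

*(b) If $T\ge CD^4$, every sampler has $\mathcal R(T)\ge c\,\Psi(T)$ in some environment. Dimension $1$ suffices for the separable loss, and dimension $D$ for the aggregate loss.*

*Consequently, the minimax regret over all dimensions is $\asymp\Psi(T)$ for $T\ge CD^{40}$, and for $T\ge CD^7$ when $\sigma=0$.*

We have not optimized these thresholds. The rate comes from a balance between two costs. Probing once every $h$ rounds costs about $T/h$, and a centroid error $\epsilon$ costs about $\lambda T\epsilon$.

The reason for the two values of $\kappa$ is as follows. In an oblivious environment, revisiting a random neighbor gives an unbiased estimate of the centroid's motion. A non-oblivious environment can freeze each neighbor once it has been sampled, which makes revisits uninformative.

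**Table 1.** Regret in the reward $r$ for large $T$. For the aggregate loss, replace $k$ by $k^{3/2}$ in the last three rows.

| Result | Feedback | Environment | Regret |
|---|---|---|---|
| Thanos [21] | true reward | non-oblivious | $O(k(D\ln D\ln T)^{1/3}T^{2/3})$ |
| Noiseless bandits [22], $k=1$ | true reward | oblivious | $O(\sqrt{DT\ln T})$ |
| Thanos (Proposition 1) | plug-in reward | static | at least $kT/2$ |
| Theorem 5 | exact embeddings | oblivious | $\Theta(D^{1/4}\sqrt{kT})$ |
| Theorem 5 | exact embeddings | non-oblivious | $\Theta(D^{1/3}\sqrt{kT})$ |
| Theorem 5 | noisy embeddings | either | $\Theta(\sigma^{1/2}(kT)^{3/4})$ |

One might expect shared weights to prevent neighbors from moving independently, as they do in the lower bounds. The assumptions of [21] do not prevent it.

**Proposition 6 (Realization by a GCN).** *Any scalar trajectories satisfying (1) arise, up to a fixed isometry, as first-layer embeddings of a GCN trained by gradient steps of size $1/t$ on a sequence of losses. The activation is $1$-Lipschitz and vanishes at $0$, and the features have norm at most $1$. The weights and gradients have spectral norm at most $3$ and $1$, respectively.*

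So for the reward $r$, part (b) holds within the GCN model of [21], for samplers whose only feedback is the sampled embeddings.

## 5 Related Work

**Non-stationary bandits.** Besbes et al. [3] establish the $T^{2/3}$ rate under a variation budget, with a lower bound that uses noisy rewards. Wei et al. [20] and Zhang [22] obtain variance-dependent rates. Bounded drift per step is studied in [17, 11]. Our bonus $w_i$, which grows with idle time, follows an idea of [17]. In all these works the reward is observed.

**Unobserved rewards.** Paying for informative actions is the mechanism behind hard partial monitoring games [2]. The nearest non-stationary result we know is that of Suk and Agarwal [18] on Borda dueling bandits, where scores also average over all arms. For variation $V$ they obtain a leading term $\widetilde O((DV)^{1/4}T^{3/4})$. Our exponent $3/4$ has the same origin, although our term has no dependence on $D$. Bandit medoid algorithms [1] identify a central point of a static set and do not consider regret.

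**Tracking a mean.** Evans and Tabatabaee [7] show that round robin minimizes the worst-case uncertainty region of a moving centroid, whose size is of order $D\Delta$ in our notation. Our first tracker uses the SAGA control variate [6], which is related to historical embeddings for GNNs [5]. The second uses differences as in SARAH and SPIDER [13, 8] and in repeated surveys [14]. The factors $D^{2/3}$ and $D^{1/2}$ are familiar from nonconvex finite-sum optimization [16, 8]. Our lower bounds use the standard block method [3] and Hellinger testing bounds, and the regret conventions follow [4, 9].

## 6 Conclusion

We have determined, up to constants, the regret of biased neighbor sampling when the centroid must be learned from the samples. The result covers both the reward of [21] and the true approximation error.

Some limitations remain. SwapSampler stores $O(D)$ vectors per node. For the aggregate loss it solves (2) by exhaustive search, whereas sorting suffices for the separable loss. The aggregate rate in fixed small dimension is open. Finally, the lower bounds concern the worst case under (1), and further structure, such as independent minibatches from a smooth objective, may allow faster rates.

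## Appendix A. The Trackers and the Proof of Lemma 3

We use Tracker A if the environment is non-oblivious or $\sigma\ge D\Delta$. Otherwise we use Tracker B.

### A.1 Tracker A

Keep a table $x_1,\dots,x_D$ with mean $\bar x$, initialized to the opening averages. Set $c^{(0)}=\bar x$ and $\beta=(\Delta/(\sigma+D\Delta))^{2/3}$.

Period $j=1,2,\dots$ consists of $h$ ordinary rounds followed by a probe of a fresh uniform index $I_j$. Let $t_j$ be the last round of the period, and let $y$ be the probe's observation. Update, in this order,
$$g_j=\bar x+y-x_{I_j},\qquad c^{(j)}=(1-\beta)c^{(j-1)}+\beta g_j,\qquad x_{I_j}\leftarrow y .$$
The estimate $c_t$ is the latest $c^{(j)}$.

*Proof of Lemma 3 for Tracker A.* The index $I_j$ is drawn after the embeddings of round $t_j$ are fixed, and there are no sweeps after the opening. This gives parts 2 and 3.

It also shows that $\chi_j=g_j-\bar z_{t_j}$ is a martingale difference, namely $y-x_{I_j}$ minus its conditional mean. Let $Y_j$ be the number of periods since entry $I_j$ was last set. Then $\mathbb P(Y_j>r)\le(1-1/D)^r$, so $\mathbb EY_j^2\le2D^2$. A period lasts at most $3h$ rounds and the opening at most $Db$. Hence
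$$\|\chi_j\|_{L^2}\le\|2\sigma+Db\delta+3\Delta Y_j\|_{L^2}\lesssim\sigma+D\Delta+\Lambda\delta .$$

With $t_0$ the last round of the opening,
$$c^{(j)}-\bar z_{t_j}=(1-\beta)(c^{(j-1)}-\bar z_{t_{j-1}})+(1-\beta)(\bar z_{t_{j-1}}-\bar z_{t_j})+\beta\chi_j .$$
Unrolling this recursion gives three contributions in $L^2$.

- The initial error is at most $\sigma/\sqrt b+Db\delta\lesssim\Lambda\delta$, because $\sigma\le b^{3/2}\delta$.
- The drift terms total at most $3\Delta/\beta$.
- The $\chi_j$ are orthogonal, so they contribute at most $\sqrt\beta\max_j\|\chi_j\|_{L^2}$.

Between updates the centroid moves by at most $3\Delta$. Therefore
$$\|c_t-\bar z_t\|_{L^2}\lesssim\frac\Delta\beta+\sqrt\beta(\sigma+D\Delta)+\Lambda\delta\lesssim D^{2/3}\Delta+(\sigma^2\Delta)^{1/3}+\Lambda\delta .$$
This is part 1 for $\kappa=1/3$. If $\sigma\ge D\Delta$, the second term dominates the first, so part 1 also holds for $\kappa=1/4$. ∎

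### A.2 Tracker B

Let $u=\max\{1,\lceil(\sigma/\Delta)^{1/3}\rceil\}$. Then $\sigma\le u^3\Delta$, and $u^3\le8D$ because $\sigma<D\Delta$. A *panel* is a list of independent uniform indices. One *stage* runs as follows.

1. Draw $u$ short panels of size $u^2$ and one long panel of size $u^3$. Probe all their entries.
2. For $j=1,\dots,u$, play $u^2h$ ordinary rounds and then probe the entries of short panel $j$ again.
3. Probe the entries of the long panel again.

Once all probes of a panel are complete, its *increment* is the average over its entries of the second observation minus the first. A *cycle* is one sweep followed by $\lceil D/u^3\rceil$ stages, and cycles repeat until the window ends.

The estimate $c_t$ is the sum of three terms:

- the mean of the observations from the current cycle's sweep;
- the long increments of the cycle's completed stages;
- the latest short increment of the current stage, if there is one.

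*Proof of Lemma 3 for Tracker B.* Since the environment is oblivious, we may draw the whole array of independent noise vectors in advance.

*Parts 2 and 3.* The selector's set is a function of this array, the sweep orders and the completed panels. A panel affects $c_t$ only after its last probe. Thus a probed index is independent of $S$ at both of its probes.

A stage has $4u^3$ probes and lasts between $u^3h$ and $9u^3h$ rounds. So a window has at most $4n/h+32D$ probes. A cycle lasts at least $Dh$ rounds, and its sweep has expected loss at most $k\lceil D/k\rceil\le2D$ by Lemma 2. Consecutive ordinary rounds are at most $D+2$ apart.

*Variance.* The differences belonging to distinct panel entries are independent. Each has norm at most $9u^3\Delta+2\sigma\le11u^3\Delta$. So a long increment has variance $O(u^3\Delta^2)$, and the long increments of a cycle together have variance $O(D\Delta^2)$. A short increment has variance $O(u^4\Delta^2)$. The noise in the sweep mean has variance at most $\sigma^2/D\le D\Delta^2$.

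*Bias.* Without noise, the sweep mean is within $D\delta$ of the centroid at the end of the sweep. An entry probed in rounds $t'<t''$ has expected difference $\bar z_{t''}-\bar z_{t'}$, and $t'$ is within $O(u^3)$ rounds of the start of its stage.

For a long panel, $t''$ is within $O(u^3)$ rounds of the end of the stage. These expectations therefore telescope over the cycle, with total error $O(D\delta)$. For the latest short panel, $t''$ is within $u^2h+O(u^3)$ rounds of the present. If no short panel is complete, the same is true of the start of the stage.

Altogether $\|c_t-\bar z_t\|_{L^2}\lesssim\sqrt D\Delta+u^2\Delta+D\delta$. Since $u^2\Delta\lesssim\Delta+(\sigma^2\Delta)^{1/3}$, part 1 follows. ∎

## Appendix B. The Upper Bound

*Proof of Lemma 2.* Let $V=\frac1D\sum_i\|z_i-\bar z\|^2\le1$. A uniform $k$-set has expected separable loss $kV$ and expected aggregate loss $kV\frac{D-k}{D-1}$. This proves part 1.

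For the separable loss, part 2 holds because every summand lies in $[0,4]$. For the aggregate loss, let $\Sigma=\sum_{i\in S}(z_i-\bar z)$. The swap changes $\Sigma$ by a vector of norm at most $2$ whose mean is
$$\frac1D\sum_{i\notin S}\Big(z_i-\bar z-\frac\Sigma k\Big)=-\frac\Sigma k .$$
Hence the expected new loss is at most $(1-2/k)\|\Sigma\|^2+4$.

For part 3, each $z_{i,t}-\bar z_t$ has norm at most $2$ and moves by at most $2/t$. So each loss is at most $4k^2$ and changes by at most $8k^2/t$, and the same holds for the minimum loss. ∎

*Proof of Lemma 4.* We use Theorem 3.5 of [15]: a sum of $b$ martingale differences in a Hilbert space, each of norm at most $\sigma$, has norm at least $r$ with probability at most $2e^{-r^2/(2b\sigma^2)}$.

The selector forms at most $2Dn$ averages in a window. Let $\zeta\le1$ be the largest norm of their noise parts. A union bound and $\sigma\le b^{3/2}\delta$ give
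$$\mathbb E\zeta\lesssim\sigma\sqrt{\ln(2Dn)/b}\le\Lambda\delta .$$

Consider the first round $t$ of a batch. Let $S$ be the chosen set and $S^*$ an optimal set. Let $\epsilon=\|c_t-\bar z_t\|\le2$, measured after projection. Projection does not increase errors, so $\|\hat z_i-z_{i,t}\|\le w_i+\zeta$ for all $i$.

*Separable loss.* The number $\|\hat z_i-c_t\|^2$ is within $4(w_i+\zeta+\epsilon)$ of $\|z_{i,t}-\bar z_t\|^2$. Comparing $S$ with $S^*$ in (2) gives
$$\operatorname{gap}_t(S)\le8w(S)+8k(\zeta+\epsilon).$$

*Aggregate loss.* For every $k$-set $S'$, the norm in (2) is within $w(S')+k(\zeta+\epsilon)$ of $\sqrt{\ell_t(S')}$. Hence
$$\sqrt{\ell_t(S)}\le\sqrt{\ell_t(S^*)}+2w(S)+2k(\zeta+\epsilon).$$
We square this and use $w(S)\le k$ together with $\ell_t(S^*)\le k$, which follows from Lemma 2.

In both cases,
$$\operatorname{gap}_t(S)\lesssim\lambda\epsilon+k^2\epsilon^2+k^2\zeta+k\,w(S).$$
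A batch spans at most $2Db$ rounds, during which the gap grows by $O(k^2Db\delta)$. For each $i$, the values $w_i$ at the batches that select $i$ telescope to at most $n\delta=1$. So $w(S)$ sums to at most $D$ over all batches. The schedule is deterministic, with at most $n$ ordinary rounds and at most $b$ per batch. Summing expectations proves the lemma. ∎

*Proof of Theorem 5(a).* Fix a window and write $\Psi=\Psi(n)$. The opening costs $O(k^2Db)$. By Lemmas 2 and 3, the expected gap in the second round of a probe exceeds that in its first round by at most $4+16k^2\delta$. Lemmas 3 and 4 then bound the regret of the window by a constant times
$$n/h+n\lambda\bar\epsilon+nk^2\min\{\bar\epsilon,2\}^2+k^2\Lambda , \tag{3}$$
where $\bar\epsilon$ is the error bound of Lemma 3.

We have $n/h\le\Psi$ and $\Delta\le1/\Psi+\delta$. The definition of $\Psi$ gives $\Psi^2\ge D^{2\kappa}\lambda n$ and $\Psi^4\ge\sigma^2(\lambda n)^3$. Also $(\sigma^2\delta)^{1/3}\le b\delta$. It follows that
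$$\bar\epsilon\lesssim\frac{\Psi}{\lambda n}+\Lambda\delta,\qquad n\min\{\bar\epsilon,2\}^2\lesssim\frac{\Psi^2}{\lambda^2n}+\Lambda\lesssim D+\sigma\sqrt n+\Lambda\lesssim\Lambda .$$
Since $\lambda\le k^2$, expression (3) is $O(\Psi(n)+k^2\Lambda)$. Summing over the powers of two $n\le T$ proves (a).

The second term in (a) is $O(\Psi(T))$ when $T\ge D^{40}$, because $k^2D\le T^{3/40}$ and $(\sigma T)^{2/3}\le\sigma^{1/2}T^{3/4-1/12}$. When $\sigma=0$ and $T\ge D^7$, use $k^2D\le T^{3/7}$ instead. ∎

## Appendix C. The Lower Bound

### C.1 Reduction to Guessing a Sign

Split the neighbors into two $k$-sets $A_+$ and $A_-$ and a set $O$ of $M=D-2k$ *outliers*. Note that $M\ge D/2\ge2k$. Take base points $z_i^0$ with sum zero and a unit vector $v$, and set
$$z_{i,t}=z_i^0+\theta_{i,t}v,\qquad \theta_{i,t}=0\ \text{ for } i\notin O,\qquad |\theta_{i,t}|\le\frac1{50k}. \tag{4}$$
Then $\bar z_t=m_tv$, where $m_t=\frac1D\sum_i\theta_{i,t}$. Define $a(S)=(|S\cap A_+|-|S\cap A_-|)/k$ and $a_t=a(S_t)\in[-1,1]$.

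**Lemma 7 (Reduction).** *For each loss one can choose $z^0$ and $v$ so that the embeddings (4) lie in the unit ball and, for every $k$-set $S$ and $s\in\{\pm1\}$,*
$$\ell_t(S)-\ell_t(A_s)\ge\frac{|S\cap O|}{10}+\frac\lambda4\,m_t\,(s-a(S)).$$

*Proof.* Write $j=|S\cap O|$, $m=m_t$ and $a=a(S)$.

*Separable loss.* Take $d=1$ and $v=1$, and put $A_\pm$ at $\pm1/8$. Put $\lceil M/2\rceil$ outliers at $0.4$. Put the others at the common point of $[-0.8,-0.4]$ that makes the sum zero. A member of $A_\pm$ contributes $\frac1{64}+m^2\mp\frac m4$ to the loss. An outlier contributes at least $0.36^2\ge\frac1{64}+m^2+\frac1{10}$. Summing over $S$ and over $A_s$ gives the claim.

*Aggregate loss.* Let $\mathbf e_1,\dots,\mathbf e_D$ be orthonormal. Let $\bar{\mathbf e}_A$ and $\bar{\mathbf e}_O$ be their means over $A=A_+\cup A_-$ and over $O$. Set
$$z_i^0=\frac{\mathbf e_i-\bar{\mathbf e}_A}{\sqrt{32}}\ \ (i\in A),\qquad z_i^0=\frac{\mathbf e_i-\bar{\mathbf e}_O}2\ \ (i\in O),\qquad v=\frac{\mathbf 1_{A_+}-\mathbf 1_{A_-}}{\sqrt{2k}} .$$
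For $\Sigma=\sum_{i\in S}z_i^0$ we have $\langle\Sigma,v\rangle=a\sqrt k/8$ and
$$\|\Sigma\|^2=\frac{k^2-j^2}{64k}+\frac j4\Big(1-\frac jM\Big)\ge\frac{k+7j}{64}.$$
Let $\vartheta=\sum_{i\in S}\theta_{i,t}$, so that $|\vartheta|\le j/(50k)$. Then
$$\ell_t(S)=\|\Sigma+(\vartheta-km)v\|^2\ge\frac k{64}+k^2m^2-\frac{k^{3/2}}4am+\frac{7j}{64}-|\vartheta|\Big(\frac{\sqrt k}4+2k|m|\Big).$$
The subtracted last term is at most $0.006j$, and $\frac7{64}-0.006>\frac1{10}$. Equality holds in the display when $S=A_s$, and the claim follows. ∎

Let $f_\rho(x)=\rho^{-1}\cos^2(\pi x/(2\rho))$ on $[-\rho,\rho]$. This is a centered probability density.

**Lemma 8 (Testing).** *Let $s$ be a uniform sign. An observer sees at most $N_0$ numbers $s\phi_j+\omega_j$, where the $\omega_j\sim f_\rho$ are independent of each other and of $s$. Each $\phi_j\in[0,H]$ is determined by earlier observations and independent randomness. Then every output $F\in[-1,1]$ satisfies $\mathbb E[sF]\le\pi\sqrt{N_0}\,H/\rho$.*

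*Proof.* We may assume that $N_0\ge1$ and that the bound is below $1$. The derivative of $\sqrt{f_\rho}$ has $L^2(\mathbb R)$ norm $\pi/(2\rho)$. So the two conditional laws of an observation have Hellinger affinity at least $1-\pi^2H^2/(2\rho^2)$. Integrating out the observations from last to first, the two joint laws have affinity $\mathcal A\ge1-N_0\pi^2H^2/(2\rho^2)$. Their total variation distance is at most $\sqrt{2(1-\mathcal A)}$, and it bounds $\mathbb E[sF]$. ∎

### C.2 Proof of Theorem 5(b)

We give three random environments. Each uses *blocks* of $2p$ rounds and the tent function
$$\phi(r)=\min\{r,2p-r\}/T,\qquad r=1,\dots,2p .$$
Its height is $H=p/T$ and its sum is $pH$. Every $\theta_{i,t}$ will move by at most $1/T$ per round, so (1) holds. For $T\ge CD^4$, the parameters below satisfy (4), and each block or epoch has length at most $T/2$. In leftover rounds we set $\theta=0$.

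We compare the sampler with a set $A_{s_t}$, where $s_t$ depends only on the environment's random seed. Some fixed seed attains at least the average regret, and for that seed the comparator is deterministic. The bounds therefore hold under both conventions of Section 2.2. Leftover rounds contribute a nonnegative amount by Lemma 7.

**Independent signs (oblivious, no noise).** Let $p=\lceil D^{3/4}\sqrt{T/\lambda}\rceil$. In each block draw independent uniform signs $s_i$ and set $\theta_i=s_i\phi(r)$ for $i\in O$. Let $Z=\sum_{i\in O}s_i$, and compare with $A_{\operatorname{sign}Z}$, breaking ties arbitrarily. Let $N$ count the outlier samples in the block. By Lemma 7, the block's expected regret is at least
$$\frac{\mathbb EN}{10}+\frac{\lambda}{4D}\sum_r\phi(r)\,\mathbb E\big[|Z|-Za_r\big],$$
and every term is nonnegative.

By Hölder's inequality, $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{M/3}$. Let $Z_r$ be the sum of the signs of the distinct outliers sampled in the block before round $r$. The unsampled signs remain independent and uniform. Hence $Z_r$ is a martingale with $\mathbb EZ_r^2\le\mathbb EN$, and
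$$\mathbb E[Za_r]=\mathbb E[Z_ra_r]\le\sqrt{\mathbb EN}.$$
Splitting on whether $\mathbb EN\ge M/12$, the block costs at least
$$\min\Big\{\frac M{120},\ \frac{\lambda p^2}{8DT}\sqrt{M/3}\Big\}\gtrsim D .$$
There are at least $T/(4p)$ blocks, so $\mathcal R(T)\gtrsim D^{1/4}\sqrt{\lambda T}$.

**A common sign hidden by noise (oblivious).** Let $p_0=\sigma^{1/2}T^{3/4}\lambda^{-1/4}$. If $p_0<1$, then $\sigma^{1/2}(\lambda T)^{3/4}=\lambda p_0\le\sqrt{\lambda T}$, and the first construction already gives this term. Otherwise let $p=\lceil p_0\rceil$.

In each block draw one uniform sign $s$, set $\theta_i=s\phi(r)$ for all outliers, and compare with $A_s$. Each observation of an outlier has independent noise $\omega v$ with $\omega\sim f_\sigma$. Other observations are exact.

Put $N_0=(\sigma/(2\pi H))^2$. Let $G_r$ be the event that the block has at most $N_0$ outlier samples before round $r$. The variable $a_r\mathbf 1_{G_r}$ can be computed from at most $N_0$ such observations: simulate the sampler, and output $0$ if it asks for more. Lemma 8 and Markov's inequality give
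$$\mathbb E[1-sa_r]\ge\mathbb E[(1-sa_r)\mathbf 1_{G_r}]\ge\frac12-\frac{\mathbb EN}{N_0}.$$
Here $m_t=(M/D)s\phi(r)$. By Lemma 7, splitting on whether $\mathbb EN\ge N_0/4$, the block costs at least
$$\min\{N_0/40,\ \lambda pH/32\}\asymp\lambda p^2/T .$$
Hence $\mathcal R(T)\gtrsim\lambda p\ge\sigma^{1/2}(\lambda T)^{3/4}$.

**Freezing sampled neighbors (non-oblivious, no noise).** Let $B=\lceil3D^{1/3}\rceil$. We may assume $B\le\sqrt D/512$. Otherwise $D$ is below a universal constant, and the first construction suffices. Set
$$p=\Big\lfloor\sqrt{\frac{DT}{50\lambda B}}\Big\rfloor,\qquad L=2pB,\qquad\rho=\frac LT=2BH,\qquad X=\lambda HL\le\frac D{25}.$$

Divide time into *epochs* of $4L$ rounds. For each epoch draw independent offsets $\omega_i\sim f_\rho$ for $i\in O$, and independent uniform signs $s_1,\dots,s_B$. Call an outlier *exposed* once it has been sampled in the epoch. The epoch has three phases.

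1. For $L$ rounds, set $\theta_i=\omega_ir/L$ in round $r$.
2. Run $B$ blocks. In round $r$ of block $j$, an outlier not yet exposed has $\theta_i=\omega_i+s_j\phi(r)$. An exposed outlier keeps its previous value.
3. For $2L$ rounds, shrink all $\theta_i$ linearly to $0$.

Since $|\theta_i|\le\rho+H\le2\rho$, every step is at most $1/T$. We compare with $A_{s_j}$ in block $j$ and with $A_+$ in the other phases. Let $N$ count the outlier samples in the epoch, $N_j$ those in block $j$, and $U_t$ the outliers not exposed before round $t$.

Write $m_t=m_t'+m_t''$, where $m_t'=(U_t/D)s_j\phi(r)$ in phase 2 and $m_t'=0$ otherwise. We bound the two contributions to Lemma 7 separately.

*The remainder $m''$.* Throughout the epoch, $|m_t''|\le(|\sum_i\omega_i|+NH)/D$. Also $\mathbb E|\sum_i\omega_i|\le\rho\sqrt D$. So the expected contribution of $m''$ is at least
$$-\frac\lambda2\cdot4L\Big(\frac\rho{\sqrt D}+\frac{H\,\mathbb EN}D\Big)=-\frac{4XB}{\sqrt D}-\frac{2X}D\mathbb EN\ge-\frac X{128}-0.08\,\mathbb EN. \tag{5}$$

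*The signal $m'$.* Condition on the history before block $j$. This history determines the positions of all exposed outliers. It does not involve $s_j$ or the offsets of unexposed outliers, which therefore keep their original joint law. During the block, a first exposure reveals one number $s_j\phi(r)+\omega_i$ with a fresh offset. Every other observation is already known to the sampler.

Let $G_t$ be the event that, before round $t$, there were at most $M/B$ first exposures in this block and at most $M/2$ in the epoch. Lemma 8 gives
$$\mathbb E[s_ja_t\mathbf 1_{G_t}]\le\frac{\pi\sqrt{M/B}}{2B}\le\frac12 .$$
On $G_t$ we have $U_t/D\ge1/4$. By Markov's inequality, $\mathbb P(G_t^c)\le(B\,\mathbb EN_j+2\,\mathbb EN)/M$. Since $1-s_ja_t\ge0$, the expected contribution of $m'$ is at least
$$\frac{\lambda pH}{16}\sum_{j=1}^B\Big(\frac12-\frac{B\,\mathbb EN_j+2\,\mathbb EN}M\Big)\ge\frac X{32}\Big(\frac12-\frac{3\,\mathbb EN}M\Big)\ge\frac X{64}-0.01\,\mathbb EN. \tag{6}$$

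Adding (5), (6) and the term $\mathbb EN/10$ from Lemma 7 shows that each epoch costs at least $X/128$. There are at least $T/(8L)$ epochs, so
$$\mathcal R(T)\gtrsim\lambda HT=\lambda p\asymp D^{1/3}\sqrt{\lambda T}.$$

Noiseless environments are admissible for every $\sigma$, and oblivious environments are special cases of non-oblivious ones. Taking the largest applicable bound proves (b). ∎

## Appendix D. Proofs of the Propositions

*Proof of Proposition 1.* Put $k$ neighbors at the origin. Put the other $D-k$ at $\mathbf e_i-\bar{\mathbf e}$, where the $\mathbf e_i$ are orthonormal with mean $\bar{\mathbf e}$. The centroid and the optimal loss are both $0$. A set with $j$ nonzero neighbors has separable loss $j(1-\frac1{D-k})$ and aggregate loss $j(1-\frac j{D-k})$. Both are at least $2j/3$.

A neighbor at the origin always has $\tilde r=0$, and all other rewards are nonnegative. Its Exp3.M weight is therefore always minimal, including after restarts. Inclusion probabilities are nondecreasing in the weights and sum to $k$, so it is sampled with probability at most $k/D$. Hence $\mathbb Ej\ge k-k^2/D\ge3k/4$ in every round, and the expected gap is at least $k/2$. ∎

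*Proof of Proposition 6.* Let $d\ge D$ be a power of two, and let $Q$ be a $d\times d$ orthogonal matrix with entries $\pm d^{-1/2}$. Attach to neighbor $i$ a private leaf with feature $\mathbf e_i$. Give all other nodes feature $0$ and all edges weight $1$. Use the coordinatewise absolute value as the activation. The first-layer embedding $\mathbf h_i(W)$ of neighbor $i$ is then the absolute value of row $i$ of $W$. Set
$$W_t=\operatorname{diag}(2+z_{1,t},\dots,2+z_{D,t},0,\dots,0)\,Q .$$
Then $\|W_t\|\le3$ and $\mathbf h_i(W_t)=(2+z_{i,t})\mathbf 1/\sqrt d$, which is an isometric image of $z_{i,t}$.

Let $\gamma_{i,t}=t(z_{i,t}-z_{i,t+1})\in[-1,1]$, and take the loss
$$\widehat{\mathcal L}_t(W)=d^{-1/2}\sum_{i\le D}\gamma_{i,t}\langle\mathbf h_i(W),\mathbf 1\rangle .$$
Its gradient at $W_t$ is $\operatorname{diag}(\gamma_{1,t},\dots,\gamma_{D,t},0,\dots,0)\,Q$, which has spectral norm at most $1$. Moreover, $W_t-\frac1t\nabla\widehat{\mathcal L}_t(W_t)=W_{t+1}$. For non-oblivious trajectories, $\widehat{\mathcal L}_t$ depends only on the history through round $t$, so the construction applies to them as well. ∎
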